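# The Smallest Sequential Transducer that Reduces $k$-Piecewise Testable to 1-Testable Languages Has $k^{|\Sigma|}$ States

Claude

*Autonomous unpublished manuscript*

## Abstract

García and Ruiz learn the $k$-testable languages by passing the sample through a fixed sequential transducer, learning the result at level 1, and forming a cascade product. We determine how small the transducer can be when this scheme is applied to the $k$-piecewise testable languages. Over $m$ symbols the minimum is exactly $k^m$ states. If the second factor may be $j$-piecewise testable, with $j\le k$, the minimum lies between $(k-j+1)^m/\binom{m+j^2-j}{m}$ and $(k-j+1)^m$. For fixed $j$ and $m$ it is asymptotic to $k^m\prod_{i=1}^m\bigl(1-(1-1/j)^i\bigr)$, a value that counter-free transducers cannot attain when $j\ge2$. These lower bounds hold for every second factor that does not distinguish $j$-th from $(j+1)$-th powers. For the reduction of $k$-testable to 1-testable languages, with $m\ge2$ fixed, the minimum is asymptotic to $m^{k-1}$.

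## 1 Introduction

Since Gold showed that positive data do not suffice to identify the regular languages [10], much of grammatical inference has dealt with subfamilies for which they do. Two standard examples are the $k$-testable languages ($k$-T), defined by the segments of length $k$ of their words, and the $k$-piecewise testable languages ($k$-PWT) [16], defined by their scattered subwords. Heinz [11] gives a common treatment of their learning.

García and Ruiz [9] infer automata for these families by two different methods. For subwords, their algorithm $k$-PWTI maintains a list of nested alphabets. For segments, they apply a transducer $\tau_k$ that does not depend on the target language, run 1-PWTI on the transduced sample, and return the cascade product of the result with $\tau_k$. Over $m$ symbols, $\tau_k$ has $1+m+\dots+m^{k-1}$ states.

We ask how many states the second method needs in order to handle subwords. One suitable transducer is implicit in the algebraic theory of semidirect products [2], [3]: it remembers all the subwords of length less than $k$ read so far. For fixed $m\ge2$ it has $2^{\Theta(k^{m-1}\log k)}$ states, and for $m=3$, $k=6$ it has 38,450,477 [12]. Masopust and Thomazo [13] showed that the largest depth of a minimal automaton for a $k$-PWT language is $\binom{k+m}{m}-1$. Recent work [4] builds products of two-state components for individual piecewise testable languages. We know of no earlier study of the smallest fixed factor.

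We prove that the answer is exactly $k^m$, which is 216 in the example above. The optimal transducer is made from the list of $k$-PWTI, so both algorithms of [9] are instances of one scheme. The lower bound applies to all sequential transducers, whatever their cycles and outputs.

One could try to improve the scheme by using $j$-PWTI as the base algorithm, for some $j\le k$. We show that $(k-j+1)^m$ states then suffice, and that at most a factor $\binom{m+j^2-j}{m}$ can be saved. For fixed $j$ and $m$ and growing $k$, the minimum is

$$k^m\prod_{i=1}^m\Bigl(1-\bigl(1-\tfrac1j\bigr)^i\Bigr)+O(k^{m-1}).$$

For $j=2$ the product exceeds $0.288$ for every $m$. For $j\ge 2$ the saving requires transducers that count modulo an integer, although all the target languages are star-free.

Finally we return to segments. For fixed $m\ge2$, the size of $\tau_k$ can be divided asymptotically by $m/(m-1)$, and by no more.

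## 2 Definitions and notation

### 2.1 Words and families of languages

Let $\Sigma$ be an alphabet of $m$ symbols. We write $\alpha(x)$ for the set of symbols of a word $x$, and $|x|_a$ for the number of occurrences of $a$ in $x$. A *segment* consists of consecutive symbols. We write $w\mid x$ when $w$ is a *subword*, that is, a subsequence, of $x$.

We put $x\equiv_k y$ if $x$ and $y$ have the same subwords of length at most $k$. For $k\le0$ this holds for all $x,y$. We put $x\equiv_{k,R}y$ if the prefixes of $x$ and those of $y$ meet the same classes of $\equiv_k$ [5]. Both relations are congruences of finite index. Unions of their classes are called *$k$-PWT* and *$k$-Right PWT* languages, respectively. Every $k$-PWT language is $k$-Right PWT. The algorithm $k$-PWTI returns the smallest $k$-Right PWT language containing the sample [9].

We put $x\sim_k y$ if $x=y$, or if both words have length at least $k$ and have the same prefix of length $k-1$, the same suffix of length $k-1$ and the same segments of length $k$. Unions of classes of $\sim_k$ are the *$k$-T* languages. The families 1-T and 1-PWT coincide.

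A language $M$ is *$j$-noncounting* if $uy^jv\in M\Leftrightarrow uy^{j+1}v\in M$ for all $u,y,v$. Every prefix of $y^{j+1}$ that extends $y^j$ is $\equiv_j$-equivalent to $y^j$. Hence all $j$-Right PWT languages are $j$-noncounting.

### 2.2 Definitions concerning transducers

Automata are finite, deterministic and complete, and all their states are accessible. The state set is $Q$, the initial state is $q_0$, and $qx$ is the state reached from $q$ by $x$. An automaton is *counter-free* if $qy^n=q$ with $n\ge1$ implies $qy=q$.

A *transducer* $\tau$ is an automaton whose transitions output words over some finite alphabet. Its output on $x$ is $\tau(x)$.

**Definition 1** A transducer $\tau$ *reduces* a language $L$ to a family $\mathcal B$ if there are languages $M_q\in\mathcal B$, for $q\in Q$, such that

$$x\in L\iff \tau(x)\in M_{q_0x}.$$

It reduces a family to $\mathcal B$ if it reduces every language of that family over $\Sigma$ to $\mathcal B$.

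This describes recognition by a cascade product whose final states may be chosen freely, as in [9]. If the cascade scheme identifies a family, its limit hypotheses provide such a reduction.

Conversely, suppose that

$$\tau(x)\equiv_j\tau(x')\ \Longrightarrow\ x\equiv_k x'. \tag{1}$$

Then $\tau$ reduces any $k$-PWT language $L$ to $j$-PWT: take every $M_q$ to be the union of the $\equiv_j$-classes that meet $\tau(L)$. Moreover, running $j$-PWTI on the transduced sample and taking the inverse image identifies $L$ in the limit. Each hypothesis lies between the sample and $L$, and it equals $L$ once the finitely many $\equiv_{j,R}$-classes that meet $\tau(L)$ have been seen.

**Definition 2** For $1\le j\le k$, let $s_j(k,m)$ be the least number of states of a transducer that reduces $k$-PWT to $j$-PWT. Let $s_j^*(k,m)$ be the corresponding number for reductions to the $j$-noncounting languages.

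Clearly $s_j^*\le s_j$, and the minimum for $j$-Right PWT lies between the two.

### 2.3 Two facts concerning subwords

Simon's side distance is

$$r(u,a)=\min\{|w| : w\mid u,\ wa\nmid u\}.$$

Thus $ua\equiv_n u$ if and only if $r(u,a)\ge n$. The following recurrence is known; see [15, Lemma 3.8] and [8, Algorithm 1].

**Lemma 3** *For all words $u$ and symbols $a,b$, we have $r(\varepsilon,a)=0$, $r(ub,b)=r(u,b)+1$, and*

$$r(ub,a)=\min\{r(u,a),\,r(u,b)+1\}\qquad(a\ne b).$$

The list maintained by $k$-PWTI consists of the sets $\{a:r(u,a)\ge i\}$, for $i=1,2,\dots$

Call a word *$d$-rich* if it has $d$ disjoint segments, each containing every symbol of $\Sigma$. The second part of the next lemma is [12, Lemma 4.1].

**Lemma 4** *Let $y\equiv_n y'$, with $n\ge0$.*

1. *If $r(u,a)\ge d$ for all $a\in\alpha(yy')$, then $uy\equiv_{d+n}uy'$.*
2. *If $u$ is $d$-rich and $v$ is $d'$-rich, then $uyv\equiv_{d+n+d'}uy'v$.*

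**Proof.** Let $w\mid uy$ with $|w|\le d+n$. Write $w=w_1w_2$, where $w_1$ is the longest prefix that is a subword of $u$. Then $w_2\mid y$. If $w_2$ is nonempty and begins with $a$, then $|w_1|\ge r(u,a)\ge d$, so $|w_2|\le n$. In either case $w_2\mid y'$, and $w\mid uy'$. Symmetry gives part 1.

A $d$-rich word contains every word of length at most $d$ as a subword. Part 2 therefore follows from part 1 and its mirror image. ■

## 3 The list transducer

**Definition 5** For $d\ge0$, the transducer $\Lambda_d$ has as states the vectors $p\in\{0,\dots,d\}^\Sigma$ accessible from the zero vector under the transitions

$$(pb)_b=\min\{p_b+1,d\},\qquad (pb)_a=\min\{p_a,p_b+1\}\quad(a\ne b).$$

The transition from $p$ on $b$ outputs the single symbol $(p,b)$.

By Lemma 3, the state reached by $u$ has coordinates $\min\{r(u,a),d\}$.

**Theorem 6** *For $1\le j\le k$, the transducer $\Lambda_{k-j}$ satisfies (1). Hence $s_j(k,m)\le(k-j+1)^m$.*

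**Proof.** Let $d=k-j$. The transition $(p,b)$ is a loop exactly when $p_b=d$.

There are no other cycles. Suppose a closed path contains a transition that is not a loop. Choose a transition $(p,b)$ on it with $v=p_b$ least, so $v<d$. This transition raises coordinate $b$ to $v+1$. Every transition $(p',b')$ of the path has $p'_{b'}\ge v$, so coordinate $b$ never falls below $v+1$ again. The path cannot return to $p$.

Consequently every word factors as $x=x_0b_1x_1\cdots b_nx_n$, where the $b_i$ follow a simple path through states $p^0,\dots,p^n$ and $x_i$ is read by loops at $p^i$.

Let $\Lambda_d(x)\equiv_j\Lambda_d(x')$. The two runs use the same transitions, so they follow the same simple path, and $x'=x'_0b_1x'_1\cdots b_nx'_n$. Erasing all output symbols except those of the loops at $p^i$ gives $x_i\equiv_jx'_i$. Every word $u$ leading to $p^i$ has $r(u,a)\ge d$ for the symbols $a$ of these loops. By Lemma 4(1), we can replace each $x_i$ by $x'_i$ in turn without changing the $\equiv_k$-class. ■

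### 3.1 Example of run

Take $k=2$, $j=1$ and the sample $\{aba,aaba,aa\}$ used in [9]. The states of $\Lambda_1$ are $00,10,01,11$, and the transduced words are

$$(00,a)(10,b)(11,a),\qquad (00,a)(10,a)(10,b)(11,a),\qquad (00,a)(10,a).$$

The inverse images of their $\equiv_{1,R}$-classes are $aba^+$, $aa^+ba^+$ and $aa^+$. Their union is the language that 2-PWTI infers.

### 3.2 Relation with the $k$-PWTI algorithm

This agreement is general. In $\Lambda_{k-1}$, a symbol creates a new subword of length at most $k$ exactly when its transition is used for the first time.

Indeed, a transition that is not a loop is used at most once, and with $r<k-1$. When a state is first entered, all values of $r$ are at most $k-1$. The first use of a loop on $a$ therefore raises $r(\cdot,a)$ from $k-1$ to $k$, and the loops at that state keep it at least $k$.

It follows that $x\equiv_{k,R}x'$ if and only if $\Lambda_{k-1}(x)\equiv_{1,R}\Lambda_{k-1}(x')$. Both conditions say that $x$ and $x'$ become equal when the symbols that create no such subword are deleted.

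## 4 Lower bounds for arbitrary transducers

Fix $1\le j\le k$. We first remove the outputs from the problem.

**Definition 7** An automaton is *stable* if $q_0uy=q_0u$ implies $uy^j\equiv_k uy^{j+1}$.

**Proposition 8** *A transducer that reduces $k$-PWT to the $j$-noncounting languages is stable.*

**Proof.** Let $q=q_0u=q_0uy$, and let $z$ be the output produced by $y$ from $q$. Let $L$ be the $\equiv_k$-class of $uy^j$. In Definition 1 we have $\tau(u)z^j\in M_q$. Hence $\tau(u)z^{j+1}\in M_q$, and $uy^{j+1}\in L$. ■

### 4.1 Cycles and contractions

For a state $q$, put

$$\rho_a(q)=\min\{r(u,a):q_0u=q\}.$$

Lemma 3 gives

$$\rho_a(q_0)=0,\qquad \rho_a(qb)\le\rho_b(q)+1\ \text{ for all }a,b,\qquad \rho_a(qb)\le\rho_a(q)\ \text{ for }a\ne b. \tag{2}$$

An *$a$-cycle* is a cycle of the map $q\mapsto qa$, possibly a loop.

**Lemma 9** *In a stable automaton, let $q$ lie on an $a$-cycle $Z$.*

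1. *We have $\rho_a(q)+j|Z|\ge k$.*
2. *If $q$ also lies on a $b$-cycle with $b\neq a$, then $\rho_a(q)>k-2j$.*
3. *If $q$ also lies on cycles of $j$ distinct symbols $b_1,\dots,b_j$ other than $a$, then $\rho_a(q)\ge k-j$.*

**Proof.** Choose $u$ and $w$ with $q_0u=q$, $w\mid u$, $wa\nmid u$ and $|w|=\rho_a(q)$. Suppose that $qy=q$, and that $z$ begins with $a$ and is a subword of $y^{j+1}$ but not of $y^j$. Then $wz$ is a subword of $uy^{j+1}$ but not of $uy^j$. Stability gives $\rho_a(q)+|z|>k$.

With $n=|Q|!$, the three parts follow from these respective choices of $(y,z)$:

$$\bigl(a^{|Z|},\ a^{j|Z|+1}\bigr),\qquad \bigl(b^na^n,\ (ab)^j\bigr),\qquad \bigl(b_j^n\cdots b_1^na^n,\ ab_1\cdots b_j\bigr).\qquad■$$

**Definition 10** An *$a$-contraction* of an automaton $A$ is an automaton $A'$ over $\Sigma\setminus\{a\}$ whose states are states of $A$, whose initial state belongs to $q_0a^*$, and in which the successor of $p$ on $b$ belongs to $pba^*$. Both sets are computed in $A$.

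**Lemma 11** *An $a$-contraction $A'$ of a stable automaton $A$ is stable. If $\rho'$ is computed in $A'$, then $\rho_b(p)\le\rho'_b(p)$ for every state $p$ of $A'$ and every $b\neq a$.*

**Proof.** If $u$ leads to $p$ in $A'$, inserting copies of $a$ gives a word $\hat u$ leading to $p$ in $A$. The two words have the same subwords over $\Sigma\setminus\{a\}$, so $r(\hat u,b)\le r(u,b)$. This proves the inequality.

A word $y$ that fixes $p$ in $A'$ likewise gives a word $\hat y$ that fixes $p$ in $A$. Then $\hat u\hat y^j\equiv_k\hat u\hat y^{j+1}$. Erasing $a$ yields $uy^j\equiv_kuy^{j+1}$. ■

### 4.2 The number of states

The idea is to find many contractions inside a stable automaton, with little or no overlap between them.

**Theorem 12** *For all $m\ge1$ and $1\le j\le k$,*

$$s_j^*(k,m)\ \ge\ \max\left\{\Bigl\lceil \frac kj\Bigr\rceil^m,\ \ \frac{(k-j+1)^m}{\binom{m+j^2-j}{m}}\right\}.$$

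**Proof.** Let $\sigma(m)$ be the least size of a stable automaton over $m$ symbols, so $\sigma(0)=1$. By Proposition 8 it suffices to bound $\sigma(m)$. Take a stable automaton with $\sigma(m)$ states, and a symbol $a$.

On each $a$-cycle $Z$ choose a state $z_Z$ where $\rho_a$ takes its least value $\nu_Z$. For $i\ge0$, let $Q_i$ consist of

- the states $q$ on no $a$-cycle with $\rho_a(q)=i$, and
- the state $z_Za^{i-\nu_Z}$, for each $a$-cycle $Z$ with $\nu_Z\le i$.

By (2), $\rho_a\le i$ on $Q_i$.

We claim that if $\rho_a(p)\le i$, then $pa^*$ meets $Q_i$. The sequence $p,pa,pa^2,\dots$ enters an $a$-cycle $Z$. If $\nu_Z\le i$, then $Z$ meets $Q_i$. Otherwise the sequence has a last term with $\rho_a\le i$, and this term lies on no $a$-cycle. Since $\rho_a$ grows by at most one at each step, its value there is exactly $i$. This proves the claim.

The claim applies to $q_0$ and, by (2), to $pb$ whenever $p\in Q_i$ and $b\ne a$. So there is an $a$-contraction with all its states in $Q_i$. Lemma 11 gives $|Q_i|\ge\sigma(m-1)$. Summing over $0\le i<K$, for any positive integer $K$, we obtain

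$$K\,\sigma(m-1)\ \le\ |Q|+\sum_Z\max\{0,\ K-\nu_Z-|Z|\}, \tag{3}$$

where $Z$ ranges over the $a$-cycles.

First take $K=\lceil k/j\rceil$. Lemma 9(1) gives $j(\nu_Z+|Z|)\ge k$, so the sum in (3) vanishes. Hence $\sigma(m)\ge\lceil k/j\rceil\,\sigma(m-1)$, which proves the first bound.

Now take $K=k-j+1$. Let $C_a$ be the set of states that lie on an $a$-cycle and have $\rho_a<k-j$. By Lemma 9(3), a state belongs to $C_a$ for at most $j$ symbols $a$. We may therefore choose $a$ with $|C_a|\le j|Q|/m$.

If $Z$ contributes to the sum in (3), then $\nu_Z+|Z|\le k-j$. All its states have $\rho_a\le\nu_Z+|Z|-1$, so $Z\subseteq C_a$. By Lemma 9(1), its contribution is at most $(j-1)|Z|$. Thus

$$(k-j+1)\,\sigma(m-1)\le\Bigl(1+\frac{j^2-j}{m}\Bigr)\sigma(m).$$

The second bound follows from $\prod_{t=1}^m\bigl(1+\frac{j^2-j}{t}\bigr)=\binom{m+j^2-j}{m}$. ■

Together with Theorem 6, this gives two exact values.

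**Corollary 13** *For all $k,m\ge1$,*

$$s_1(k,m)=s_1^*(k,m)=k^m.$$

*For $k\ge2$, we also have $s_{k-1}(k,m)=s^*_{k-1}(k,m)=2^m$.*

The bound $\lceil k/j\rceil^m$ is already forced by the single language $\{x:|x|_a\ge k\text{ for all }a\}$. If a transducer reduces it to the $j$-noncounting languages, then $q_0uy=q_0u$ implies $|uy^j|_a\ge k$ for all $a\in\alpha(y)$; otherwise a suitable suffix would separate $uy^j$ from $uy^{j+1}$. This condition passes to contractions, and the proof of the first bound applies with $|u|_a$ in place of $r(u,a)$. So for $j=1$, even choosing the transducer with knowledge of the target does not improve the worst case.

## 5 The case of a fixed alphabet

Throughout this section, let

$$\theta=1-\frac1j,\qquad c_m=\prod_{i=1}^m(1-\theta^i).$$

### 5.1 The cyclic transducer

The next transducer waits for the symbols in cyclic order, like the usual counter for a generalized Büchi condition. While it waits for one symbol, it processes the others recursively.

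**Definition 14** For real $\gamma>0$, define $\Gamma(\Sigma,\gamma)$ as follows. Over the empty alphabet it has one state. Otherwise let $\Sigma=\{a_0,\dots,a_{m-1}\}$, with subscripts taken modulo $m$. Put $n=\lceil\gamma\rceil$ and $P=mn$.

There are $P$ *phases*. Phase $p$, for $0\le p<P$, is a copy of

$$\Gamma\bigl(\Sigma\setminus\{a_p\},\ \gamma-\lfloor p/m\rfloor/j\bigr)$$

with its own output alphabet. From each of its states, $a_p$ leads to the initial state of phase $p+1$ and outputs a new symbol $\#_p$. Phases and markers are numbered modulo $P$. The initial state is that of phase 0.

**Proposition 15** *Let $\Gamma=\Gamma(\Sigma,\gamma)$ and $1\le i\le j$. If $\Gamma(x)\equiv_i\Gamma(x')$, then $x\equiv_{\lfloor i\gamma\rfloor-m}x'$.*

**Proof.** We use induction on $m$, the case $m=0$ being trivial. Let $N$ and $N'$ be the numbers of markers $\#_0,\dots,\#_{P-1}$ in the two outputs.

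We have $N\ge iP$ exactly when $\#_{P-1}^{\,i}\mid\Gamma(x)$. In that case $N'\ge iP$ too. Both words are then $in$-rich, hence $\equiv_{in}$-equivalent, which suffices.

Otherwise $N,N'<iP$. Each marker occurs at most $i$ times in each output, and so equally often in both. Thus $N=N'$, and

$$x=x_0a_0x_1\cdots a_{N-1}x_N,\qquad x'=x'_0a_0x'_1\cdots a_{N-1}x'_N,$$

where $x_s$ and $x'_s$ are read in phase $s\bmod P$, starting from its initial state.

Fix $s=p+lP\le N$, with $0\le p<P$. Put $t=\lfloor p/m\rfloor$ and $L=\lfloor(N-p)/P\rfloor$, so $l\le L<i$. Number the visits to phase $p$ from 0 to $L$. For a nonempty word $w$ over the output alphabet of that phase,

$$\#_p^{\,l}\,w\,\#_{p-1}^{\,L-l}\ \bigm|\ \Gamma(x)\iff w\text{ is a subword of the output of visit }l.$$

This holds because each $\#_p$ ends a visit and each $\#_{p-1}$ begins one. The markers on the left exclude exactly the earlier visits, and those on the right exclude exactly the later ones. (Compare [12, Lemma 3.2].)

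The same is true for $x'$, so the two outputs of visit $l$ are $\equiv_{i-L}$-equivalent. By induction $x_s\equiv_dx'_s$, where

$$d=\max\{0,\ \lfloor(i-L)(\gamma-t/j)\rfloor-m+1\}.$$

Whatever the other blocks are, the displayed symbols make the part to the left of block $s$ $\lfloor s/m\rfloor$-rich, and the part to its right $\lfloor(N-s)/m\rfloor$-rich. These two numbers add up to at least $\lfloor N/m\rfloor-1\ge Ln+t-1$. Since $n\ge\gamma$ and $i-L\le j$,

$$(i-L)(\gamma-t/j)+Ln+t\ge i\gamma.$$

Hence $d+Ln+t-1\ge\lfloor i\gamma\rfloor-m$. By Lemma 4(2), we can replace the blocks one at a time within the required class. ■

**Proposition 16** *For fixed $j$ and $m\ge1$, we have $s_j(k,m)\le c_mk^m+O(k^{m-1})$.*

**Proof.** The number of states of $\Gamma(\Sigma,\gamma)$ satisfies $S_1(\gamma)=\lceil\gamma\rceil$ and

$$S_m(\gamma)=m\sum_{t=0}^{\lceil\gamma\rceil-1}S_{m-1}(\gamma-t/j).$$

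We have $m\int_0^\gamma(j\gamma-t)^{m-1}dt=(1-\theta^m)(j\gamma)^m$. Comparing the sum with this integral gives, by induction,

$$S_m(\gamma)=c_m(j\gamma)^m+O\bigl((1+\gamma)^{m-1}\bigr).$$

For $\gamma=(k+m)/j$, Proposition 15 with $i=j$ gives (1). ■

### 5.2 A matching lower bound

We now contract every symbol in turn and show that different symbols account for different states. A recursion over subalphabets of this kind also occurs in the memory bounds for infinite games of [7].

Put $g(q_0)=0$ and, for $q\ne q_0$,

$$g(q)=\min\{\rho_b(p)+1: p\in Q,\ b\in\Sigma,\ pb=q\}.$$

By (2), for all states and symbols,

$$\rho_a(q)\le g(q),\qquad g(pb)\le\rho_b(p)+1. \tag{4}$$

Write $[t]^e$ for $t^e$ if $t>0$, and for 0 otherwise.

**Lemma 17** *For a stable automaton over $m\ge0$ symbols, an integer $e\ge0$ and a number $X\le k-2j$,*

$$\sum_{q\in Q}[X-g(q)]^e\ \ge\ \binom{m+e}{m}^{-1}\Bigl(\prod_{i=e+1}^{e+m}(1-\theta^i)\Bigr)[X-3m]^{m+e}.$$

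*If the automaton is counter-free, the same holds with $\theta$ replaced by 0.*

**Proof.** For $m=0$ both sides equal $[X]^e$. Let $m\ge1$, and assume the result for $m-1$ symbols.

*Assigning states to symbols.* Call $q$ an *$a$-state* if it lies on an $a$-cycle, or if $\rho_a(q)\ge\rho_b(q)+2$ for all $b\ne a$. We claim that a state with $g(q)<X$ is an $a$-state for at most one $a$.

It cannot lie on cycles of two symbols, by Lemma 9(2) and (4). It clearly cannot satisfy the second condition for two symbols. Finally, if $q$ lies on a $b$-cycle and $a\ne b$, then (2) makes $\rho_a$ constant on that cycle. Hence $\rho_a(q)=\rho_a(qb)\le\rho_b(q)+1$, so the second condition fails for $a$. This proves the claim.

*Contracting a symbol.* Fix $a$, and choose $z_Z$ on each $a$-cycle as in Theorem 12. Put $\pi(p)=z_Z$, where $Z$ is the $a$-cycle that $pa^*$ meets. Let $A_a$ be the $a$-contraction with initial state $\pi(q_0)$ and transitions $z\mapsto\pi(zb)$. Denote its functions by $\rho'$ and $g'$.

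Let $z=z_Z$ be a state of $A_a$, and put $h=g'(z)$. There is a state $p$ with $\pi(p)=z$ and $g(p)\le h$. If $z$ is initial, take $p=q_0$. Otherwise $z=\pi(z'b)$ for some $z'$ and $b$ with $h=\rho'_b(z')+1$, and $p=z'b$ works by (4) and Lemma 11. It follows that $\rho_a(p)\le h$, and that $\rho_b\le h$ throughout $pa^*$ for all $b\ne a$.

*Counting the states behind $z$.* Let $\nu=\max\{\rho_a(z),h+2\}$. We list distinct $a$-states in $pa^*$ as follows.

- For $v=h+2,\dots,\nu-1$, take the first term of $p,pa,\dots$ with $\rho_a\ge v$. It has $\rho_a=v$ and $g\le v$, and it lies outside $Z$.
- Then take $za^t$ for $t=1,\dots,|Z|$. By (2) and (4), $g(za^t)\le\nu+t$.

The list has $n=\nu-h-2+|Z|$ terms, and its $i$-th term has $g\le h+2+i$. Put $Y=X-3-h$. Lemma 9(1) gives $|Z|\ge(k-\nu)/j$, so $n\ge(k-h-2)/j\ge Y/j$. The contribution of the list to the sum in the lemma is therefore at least

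$$\sum_{i=1}^n[Y+1-i]^e\ \ge\ \int_0^n[Y-t]^e\,dt\ \ge\ \frac{1-\theta^{e+1}}{e+1}\,[Y]^{e+1}. \tag{5}$$

*Summing.* For a fixed $a$, different states $z$ give disjoint lists, since $\pi$ maps the list of $z$ to $z$. Lists for different symbols share no state of positive weight, by the first step. Thus

$$\sum_{q\in Q}[X-g(q)]^e\ \ge\ \frac{1-\theta^{e+1}}{e+1}\sum_{a\in\Sigma}\ \sum_{z\text{ in }A_a}[X-3-g'(z)]^{e+1}.$$

Each $A_a$ is stable. Apply the induction hypothesis to it with $X-3$ and $e+1$. The result follows from

$$\frac{m}{e+1}\binom{m+e}{m-1}^{-1}=\binom{m+e}{m}^{-1}.$$

In the counter-free case every $a$-cycle is a loop. Then $\pi(p)=pa^{|Q|}$, so $b$ acts in $A_a$ as the fixed word $ba^{|Q|}$, and $A_a$ is counter-free. Lemma 9(1) gives $\nu\ge k-j$, whence $n\ge k-j-h-1\ge Y$. So (5), and with it the induction, holds with 0 in place of $\theta$. ■

**Theorem 18** *For fixed $j,m\ge1$ and $k\to\infty$, both $s_j(k,m)$ and $s_j^*(k,m)$ equal*

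$$k^m\prod_{i=1}^m\Bigl(1-\bigl(1-\tfrac1j\bigr)^i\Bigr)+O(k^{m-1}).$$

*If only counter-free transducers are allowed, both minima equal $k^m+O(k^{m-1})$.*

**Proof.** Take $e=0$ and $X=k-2j$ in Lemma 17. A stable automaton has at least $c_m[k-2j-3m]^m$ states, and at least $[k-2j-3m]^m$ if it is counter-free. Proposition 8 transfers these bounds to transducers. The upper bounds are Proposition 16 and Theorem 6. The list transducer is counter-free because its only cycles are loops. ■

## 6 The transducer for $k$-testable languages

We use a theorem of Mykkeltveit [14]; see also [6]. For every $n\ge1$ there is a set $U\subseteq\Sigma^n$, containing one word from each class of cyclic shifts, such that every sufficiently long word has a segment in $U$. For fixed $m\ge2$, such a set has $O(m^n/n)$ elements.

**Theorem 19** *Let $m\ge2$ be fixed and $k\ge2$. For every $j\ge 1$, a transducer that reduces $k$-T to $j$-Right PWT has at least $m^{k-1}$ states. Some transducer with $m^{k-1}\bigl(1+O(\frac{\log k}{k})\bigr)$ states reduces $k$-T to 1-T.*

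**Proof.** For the lower bound, choose $u$ so that $\tau(u)$ has as many subwords of length at most $j$ as possible. Then $\tau(uw)\equiv_{j,R}\tau(u)$ for every $w$. The words $uw$ with $w\in\Sigma^{k-1}$ lie in distinct classes of $\sim_k$, so they must reach distinct states.

For the upper bound, take $U$ as above with $n=k-1$. The states are the proper prefixes of words of $U$, together with all words of length $n$. The initial state is $\varepsilon$. From a proper prefix $p$, the symbol $a$ leads to the longest suffix of $pa$ that is a prefix of a word of $U$, as in [1]. From $p\in\Sigma^n$ it leads to the suffix of length $n$ of $pa$. Each transition outputs its own name.

A run leaves the proper prefixes exactly when it completes its first segment in $U$. That part of the transducer therefore has no cycle, and the set of transitions used from it determines the prefix of the input that they read. The other transitions used are the segments of length $k$ that end after this prefix. Once the run is in $\Sigma^n$, its state is the suffix of length $k-1$. Hence $\alpha(\tau(x))$ and $q_0x$ determine the $\sim_k$-class of $x$, which gives the reduction.

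There are at most $\sum_{i<n}\min\{m^i,|U|\}$ proper prefixes. The terms with $i<n-\log_mn$ add up to $O(m^n/n)$, and each of the remaining $O(\log n)$ terms is $O(m^n/n)$. ■

## 7 Conclusions

In the cascade scheme of García and Ruiz, reducing subwords to symbols takes exactly $k^m$ states, while reducing segments to symbols takes asymptotically $m^{k-1}$ for fixed $m\ge2$. Raising the base algorithm to a fixed level $j$ changes the growth rate in $m$ only from $k$ to $k-j+1$. Over a fixed alphabet it changes only the leading constant, which Theorem 18 determines.

These bounds concern the size of the transducer. They do not limit the running time of a learner that builds only the states it visits. We leave open the exact value of $s_j(k,m)$ for $2\le j\le k-2$, and whether the binomial factor in Theorem 12 can be replaced by a constant depending only on $j$.
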